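# A Short Proof of the Adaptation Frontier for Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit policy that does not know the scale of its heavy-tailed rewards must trade worst-case regret against regret on fixed instances. Dewasurendra determined the exponents of this tradeoff and showed that one anytime policy attains them for all moment orders $p\in(1,2]$ at once.

We give a short, self-contained proof. Both upper bounds come from one moment estimate for the gap of the empirical leader. The lower bound comes from running the policy twice, once with a rare bonus added to one arm. We use no von Bahr–Esseen inequality, tail integration, or relative entropy. The proof keeps the dependence on the number of arms and the arbitrarily slow factor. It also removes the initialization term and improves the constant in the lower bound.

## 1 Introduction

In a heavy-tailed bandit, the rewards of each of $K$ arms are assumed only to satisfy

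$$\mathbb E|X|^p\le u,\qquad p\in(1,2],\quad u>0. \tag{1}$$

A learner who is told $p$ and $u$ can keep its regret near $u^{1/p}T^{1/p}$ (Bubeck et al., 2013). A learner who is not told them cannot (Genalti et al., 2024), and Genalti and Metelli (2025a) asked which rates remain possible.

Dewasurendra (n.d.) answered with a frontier. For each $\rho\le 2/3$, one policy achieves

$$\boxed{\ T^{\rho}\ \text{ on each fixed instance},\qquad u^{1/p}\,T^{1-\rho(p-1)/p}\ \text{ in the worst case}\ }$$

for all $p$ and $u$, up to arm factors and an arbitrarily slow factor. No policy can lower one exponent while keeping the other. This is Corollary 5 of that paper, and it rests on Theorems 2–4 there. We reprove all four statements.

**Proof idea.** Among $2k-1$ block averages, at least $k$ are as far from the true mean as their median is. The $k$th power of the median's error is thus at most a sum of products of $k$ independent errors. Taking expectations bounds the $k$th moment of the leader's gap, using only a first moment for each block. Jensen's inequality then gives the worst-case bound, and Markov's inequality gives the fixed-instance bound.

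For the converse, let one arm pay a huge bonus with probability $\beta$. A policy that pulls this arm far fewer than $1/\beta$ times is unlikely to see a bonus, so it is unlikely to change its behavior. A union bound makes this precise.

Table 1: The steps of the two proofs.

| Step | Dewasurendra | This paper |
|---|---|---|
| Exploration | initialization, separate sample stream, tracking lemma | one quota per arm |
| One block | von Bahr–Esseen inequality | one truncation |
| Worst case | tail bound, then integration for the maximum over arms | Lemma 2 and Jensen |
| Fixed instance | separate tail analysis with unequal block counts | Lemma 2 and Markov |
| Lower bound | KL chain rule, data processing, binary KL bound, moment asymptotics | a coupling and a union bound |

**Contributions.**

- We derive both regret bounds from one inequality, for a simplified policy and with explicit constants. Appendix A applies the same argument to the original policy, ForceMoM.
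- We prove the lower tradeoff through an elementary finite-time inequality. The constant improves from $\frac12 8^{-p/(p-1)}$ to $\frac12 2^{-p/(p-1)}$.

Section 6 credits the ideas that we borrow.

## 2 Setting and Regret Criteria

An instance $\nu$ consists of $K\ge2$ reward laws $\nu_i$ with means $\mu_i$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. We draw all rewards in advance as a table of independent variables $X_{i,s}\sim\nu_i$. The $s$th pull of arm $i$ reveals $X_{i,s}$. A policy, possibly randomized, pulls $I_t$ in round $t$. If $N_i(T)$ counts its pulls of arm $i$ through round $T$, its regret is

$$R_T(\nu)=\mathbb E\sum_{t\le T}\Delta_{I_t}=\sum_i\Delta_i\,\mathbb EN_i(T).$$

Let $\mathcal H_{p,u}$ be the set of instances whose arms all satisfy (1). We write

$$\sigma=u^{1/p},\qquad \gamma=\frac{p-1}{p}\in(0,1/2],\qquad \|Z\|_k=(\mathbb E|Z|^k)^{1/k}.$$

On $\mathcal H_{p,u}$ every mean lies in $[-\sigma,\sigma]$, so every gap is at most $2\sigma$.

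A policy has *moment-free bound* $\Phi$ at order $p$ if

$$R_T(\nu)\le u^{1/p}\Phi(T)\qquad\text{for all }T\ge1,\ u>0,\ \nu\in\mathcal H_{p,u}. \tag{2}$$

Such a $\Phi$ is positive, because no first pull is optimal on all instances. The policy has *exponents* $a,b\ge0$ at order $p$ if (2) holds with $\Phi(T)=T^{a+o(1)}$, and $R_T(\nu)\le T^{b+o(1)}$ on each fixed instance with finite $p$th moments.

## 3 An Empirical Leader with a Quota

Fix $\rho\in(0,1)$ and any nondecreasing $\ell:\mathbb N\to[1,\infty)$ with $\ell(t)\to\infty$ and $\ell(t)=t^{o(1)}$. Set

$$n_t=(t/K)^\rho,\qquad L_t=1+\log(2K)+\ell(t),\qquad k_t=\lfloor L_t\rfloor,\qquad m_t=\Big\lfloor \frac{n_t}{2k_t}\Big\rfloor .$$

If $m_t\ge1$, cut the first $(2k_t-1)m_t$ table entries of arm $i$ into $2k_t-1$ blocks of length $m_t$, and let $M_i$ be the median of the block averages. The *leader* $J_t$ is the first arm maximizing $M_i$. If $m_t=0$, let $J_t=1$.

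> **Policy.** In round $t$, if some arm has been pulled fewer than $\lfloor n_t\rfloor$ times, pull the first such arm and call the round *forced*. Otherwise pull $J_t$.

The policy uses none of $p$, $u$, and $T$. The leader is a function of the table, so it is defined in every round. In an unforced round, all entries needed to compute it have been revealed.

A forced pull of an arm by time $T$ is among that arm's first $\lfloor n_T\rfloor$ pulls. Hence

$$R_T(\nu)\le n_T\sum_i\Delta_i+\sum_{t\le T}\mathbb E\Delta_{J_t}. \tag{3}$$

### 3.1 A moment bound for the leader

**Lemma 1 (Median of means).** *Let $X$ have mean $\mu$ and satisfy (1). Let $Y_1,\dots,Y_{2k-1}$ be independent, each the average of $m$ independent copies of $X$. Their median $M$ satisfies*

$$\|M-\mu\|_k\le 12\,\sigma m^{-\gamma}.$$

*Proof.* Put $\tau=(um)^{1/p}$, and split $X$ into $U=X\mathbf 1\{|X|\le\tau\}$ and $V=X-U$. Then $\mathbb EU^2\le u\tau^{2-p}=\tau^2/m$ and $\mathbb E|V|\le u\tau^{1-p}=\tau/m$. Centering the two parts separately gives

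$$\mathbb E|Y_j-\mu|\le\sqrt{\mathbb EU^2/m}+2\,\mathbb E|V|\le 3\tau/m=3\sigma m^{-\gamma}.$$

At least $k$ of the $Y_j$ satisfy $|Y_j-\mu|\ge|M-\mu|$: the $k$ largest if $M\ge\mu$, and the $k$ smallest otherwise. Therefore

$$|M-\mu|^k\le\sum_{|S|=k}\ \prod_{j\in S}|Y_j-\mu|, \tag{4}$$

where $S$ ranges over subsets of $\{1,\dots,2k-1\}$. There are fewer than $4^k$ terms. By independence, each has expectation at most $(3\sigma m^{-\gamma})^k$. □

**Lemma 2 (Gap of the leader).** *For every $\nu\in\mathcal H_{p,u}$ and $t\ge1$,*

$$\|\Delta_{J_t}\|_{k_t}\le\varepsilon_t:=131\,\sigma\,(L_t/n_t)^\gamma .$$

*Proof.* If $m_t=0$, then $n_t<2L_t$, so $\varepsilon_t>2\sigma\ge\Delta_{J_t}$. Otherwise $m_t\ge n_t/(4L_t)$. The leader's estimate is at least that of an optimal arm, so $\Delta_{J_t}\le2\max_i|M_i-\mu_i|$. For any $k\ge\log K$, it follows that

$$\|\Delta_{J_t}\|_k\le 2\Big(\sum_i\mathbb E|M_i-\mu_i|^k\Big)^{1/k}\le 2e\max_i\|M_i-\mu_i\|_k. \tag{5}$$

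Take $k=k_t$, apply Lemma 1, and use $2e\cdot12\cdot4^\gamma\le48e<131$. □

## 4 Worst-Case Regret

The first use of Lemma 2 bounds the expected gap in each round.

**Theorem 3 (Finite-time bound).** *For all $p\in(1,2]$, $u>0$, $\nu\in\mathcal H_{p,u}$, and $T\ge1$,*

$$R_T(\nu)\le u^{1/p}\big\{2K^{1-\rho}T^\rho+262\,K^{\rho\gamma}T^{1-\rho\gamma}L_T^\gamma\big\}. \tag{6}$$

*Proof.* The first term of (3) is at most $2\sigma Kn_T$. By Jensen's inequality and Lemma 2,

$$\mathbb E\Delta_{J_t}\le\varepsilon_t\le131\,\sigma K^{\rho\gamma}L_T^\gamma\,t^{-\rho\gamma}.$$

Finally, $\sum_{t\le T}t^{-\rho\gamma}\le2T^{1-\rho\gamma}$ because $\rho\gamma<1/2$. □

## 5 Fixed Instances and the Frontier

The second use of Lemma 2 bounds the probability that the gap is positive.

**Theorem 4 (Fixed-instance bound).** *If the arms of $\nu$ have finite $p$th moments for some $p>1$, then $\sum_t\Pr\{\Delta_{J_t}>0\}<\infty$. Consequently, there is a finite $C_\nu$ such that, for all $T$,*

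$$R_T(\nu)\le K^{-\rho}T^\rho\sum_i\Delta_i+C_\nu. \tag{7}$$

*Proof.* We may assume that $p\le2$ and that some gap is positive. Let $\delta$ be the smallest positive gap. By Markov's inequality and Lemma 2,

$$\Pr\{\Delta_{J_t}>0\}\le(\varepsilon_t/\delta)^{k_t}.$$

Since $\varepsilon_t/\delta=t^{-\rho\gamma+o(1)}$ and $k_t\to\infty$, this is eventually below $t^{-2}$. The series converges, so the last sum in (3) stays bounded. □

We turn to the converse, which applies to every policy.

**Theorem 5 (Lower tradeoff).** *Let a policy have moment-free bound $\Phi$ at order $p$, and let $\nu$ have finite $p$th moments. For every arm $i$, horizon $T$, and $\beta\in(0,1]$, the expected count $\bar N=\mathbb EN_i(T)$ satisfies*

$$T-\bar N-\beta\bar NT\le\beta^{-\gamma}\Phi(T). \tag{8}$$

*If $\Phi(T)=o(T)$, then*

$$\liminf_{T\to\infty}\frac{R_T(\nu)}{(T/\Phi(T))^{1/\gamma}}\ge 2^{-1-1/\gamma}\sum_i\Delta_i. \tag{9}$$

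*In particular, the exponents of any policy obey $a+\gamma b\ge1$.*

*Proof.* Choose $u$ with $\nu\in\mathcal H_{p,u}$. Let $B_1,B_2,\dots$ be independent Bernoulli($\beta$) coins, independent of the table and of the policy's random seed. For $h>\Delta_i$, form a second table by replacing each entry $X_{i,s}$ of arm $i$ with

$$X_{i,s}+hB_s/\beta .$$

Call the resulting instance $\nu'$. The mean of arm $i$ has risen by $h$, so every other arm now has gap at least $h-\Delta_i$. By the triangle inequality, every reward in $\nu'$ has $L^p$ norm at most $\sigma+h\beta^{-\gamma}$.

Run the policy on both tables with the same seed, and let $N_i(T)$ refer to the original run. The two runs coincide through round $T$ unless $B_s=1$ for some $s\le N_i(T)$. The original run is independent of the coins, so this event has probability at most $\beta\bar N$. The second run therefore pulls arm $i$ at most $\bar N+\beta\bar NT$ times in expectation. Applying (2) to $\nu'$ gives

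$$(h-\Delta_i)\,(T-\bar N-\beta\bar NT)\le R_T(\nu')\le(\sigma+h\beta^{-\gamma})\,\Phi(T).$$

Divide by $h$ and let $h\to\infty$ to obtain (8).

Now suppose $\Phi(T)=o(T)$ and $\Delta_i>0$. Then $\bar N\le\sigma\Phi(T)/\Delta_i=o(T)$. For large $T$ we may take $\beta=(2\Phi(T)/T)^{1/\gamma}$, and (8) becomes

$$\beta\bar N\ge\tfrac12-\bar N/T=\tfrac12-o(1).$$

Multiplying by $\Delta_i/\beta$ and summing over the suboptimal arms gives (9).

If $a<1$, then (9) forces $b\ge(1-a)/\gamma$. If $a\ge1$, the exponent relation is immediate. □

The three theorems combine into the main result.

**Corollary 6 (Sharp frontier).** *For each $\rho\in(0,2/3]$, the policy of Section 3 has exponents*

$$(a,b)=\Big(1-\rho\,\frac{p-1}{p},\ \rho\Big)$$

*at every order $p\in(1,2]$ simultaneously. They meet the lower tradeoff with equality, and the factor $L_T^\gamma$ may grow arbitrarily slowly. At a given order $p$, the same holds for every $\rho\le p/(2p-1)$.*

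*Proof.* The condition $\rho\le p/(2p-1)$ says that $\rho\le1-\rho\gamma$, and it holds for all $p\in(1,2]$ when $\rho\le2/3$. Under it, (6) gives $a=1-\rho\gamma$ and (7) gives $b=\rho$. Thus $a+\gamma b=1$. The growth of $L_T$ is set by the choice of $\ell$. □

At the endpoint $\rho=p/(2p-1)$, the two terms of (6) have the same powers of $K$ and $T$. This recovers the balanced bound in Dewasurendra's Corollary 6, with no additive term:

$$R_T(\nu)\le264\,u^{1/p}K^{(p-1)/(2p-1)}\,T^{p/(2p-1)}\,L_T^{(p-1)/p}.$$

## 6 Related Work and Discussion

**Earlier proofs.** The statements proved here, the exploration rate, and the slowly growing number of blocks are from Dewasurendra (n.d.). The lower tradeoff originates with Genalti and Metelli (2025b), who adapt the relative-entropy argument of Hadiji and Stoltz (2023). Genalti and Metelli (2026) use that change of measure too, and they match the exponents by explore-then-commit. Their policy takes the horizon as input and uses order $\log(KT)$ blocks, so it loses a logarithmic factor rather than an arbitrarily slow one.

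**Moments of medians.** Bubeck et al. (2013) used median-of-means estimates for heavy-tailed bandits. The truncation in Lemma 1 is the classical one from the weak law of large numbers. The moment inequality obtained from (4) is also known. Larsen et al. (2021) prove it in their study of CountSketch through an integral inequality for tails, and Gribkova (2016) gives related bounds for order statistics. Here it follows from a pointwise inequality and supplies both regret bounds.

**Forced exploration.** The quota rule is that of the $g$-Forcing policy of Cowan and Katehakis (2020), and the reward table is a standard device (Lattimore and Szepesvári, 2020). Gupta et al. (2026) prove a bound of the form (7) for forcing under sub-exponential rewards. Our leader reads a prefix of deterministic length from each arm, which is why it needs no separate exploration stream.

**Rare rewards.** Moving a mean by a rare large value goes back to Bahadur and Savage (1956), and it drives the earlier proofs of the tradeoff. Devroye et al. (2016) couple two samples to prove lower bounds for mean estimation. Do and Nguyen (2026) compute the probability of missing a rare event directly, in a different bandit lower bound. Our proof couples the two runs and sends the bonus to infinity at a fixed horizon. This limit removes the gap and the scale of the original instance from (8).

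**Scope.** As in the original theorem, the frontier concerns polynomial exponents, and an arbitrarily slow factor separates the two sides. We do not treat the tradeoff between different moment orders studied by Genalti and Metelli (2026).

## 7 Conclusion

The adaptation frontier follows from two elementary facts. A median of $2k-1$ independent estimates turns a first-moment bound into a $k$th-moment bound, which controls both the size and the frequency of the leader's mistakes. A policy cannot react to a bonus it has not seen, which forces the matching amount of exploration.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27(4):1115–1122.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717.

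Cowan, W. and Katehakis, M. N. (2020). Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. *Probability in the Engineering and Informational Sciences*, 34(3).

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6):2695–2725.

Dewasurendra, P. (n.d.). A sharp adaptation frontier for heavy-tailed bandits with unknown moments. Manuscript, Johns Hopkins University.

Do, N. T. and Nguyen, D. H. (2026). Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.

Genalti, G., Marsigli, L., Gatti, N., and Metelli, A. M. (2024). $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. In *Conference on Learning Theory*, PMLR 247:1882–1915.

Genalti, G. and Metelli, A. M. (2025a). Open problem: Regret minimization in heavy-tailed bandits with unknown distributional parameters. In *Conference on Learning Theory*, PMLR 291:1–5.

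Genalti, G. and Metelli, A. M. (2025b). A regret lower bound for $u$-adaptive heavy-tailed bandits. Technical report, Politecnico di Milano.

Genalti, G. and Metelli, A. M. (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.

Gribkova, N. V. (2016). Bounds for absolute moments of order statistics. arXiv version, July 2016.

Gupta, P., Sethi, A., and Agrawal, S. (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.

Hadiji, H. and Stoltz, G. (2023). Adaptation to the range in $K$-armed bandits. *Journal of Machine Learning Research*, 24(13):1–33.

Larsen, K. G., Pagh, R., and Tětek, J. (2021). CountSketches, feature hashing and the median of three. arXiv:2102.02193.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

## A The Original Policy

Corollary 6 does not depend on this appendix. Its purpose is to recover Dewasurendra's Theorems 2 and 3 for ForceMoM itself.

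ForceMoM begins with $s_0=\lceil16\log(2K+e)\rceil$ forced pulls of each arm. In a later round $t$, it forces the next arm in cyclic order if fewer than $\max\{Ks_0,\lceil Kn_t\rceil\}$ pulls have been forced. Otherwise it plays the arm with the largest median of means. An arm with $s$ forced rewards is estimated from those rewards alone, using $2\kappa(s)-1$ blocks of length $\lfloor s/(2\kappa(s)-1)\rfloor$, where

$$\kappa(s)=\min\{\lceil s/2\rceil,\lceil L_s\rceil\}.$$

Each arm is forced at most $n_T+s_0$ times by round $T$. So (3) holds with $n_T+s_0$ in place of $n_T$, and with the last sum restricted to unforced rounds.

In an unforced round $t$, arm $i$ has a deterministic number $s_i$ of forced rewards. They are i.i.d. because the forcing times are deterministic, and

$$n_t/2\le\max\{s_0,\lfloor n_t\rfloor\}\le s_i\le t.$$

Hence $\log K\le\kappa(s_i)\le2L_t$, and each block has length at least $s_i/(4\kappa(s_i))\ge n_t/(16L_t)$. Put $k=\min_i\kappa(s_i)$, which tends to infinity with $t$. Since $\|\cdot\|_k\le\|\cdot\|_{\kappa(s_i)}$, Lemma 1 and (5) give

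$$\|\Delta_{J_t}\|_k\le2e\cdot12\,\sigma\,(16L_t/n_t)^\gamma\le2\varepsilon_t.$$

The proofs of Theorems 3 and 4 now apply with this bound in place of Lemma 2. For ForceMoM they yield

$$R_T(\nu)\le u^{1/p}\big\{2Ks_0+2K^{1-\rho}T^\rho+524\,K^{\rho\gamma}T^{1-\rho\gamma}L_T^\gamma\big\},$$

where $Ks_0=O(K\log(eK))$. They also show that the probabilities of a suboptimal unforced pull are summable and that (7) holds. □
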